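# Moment Matching in the Limit for LPV State-Space Models: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment matching replaces a discrete-time linear parameter-varying (LPV) state-space model with affine dependence by a smaller one that has the same sub-Markov parameters up to length $N$. The least possible order can be computed in polynomial time. We ask what changes if these parameters need only be matched to arbitrary accuracy, by real models subject to no norm or stability constraint. The order can then drop by a factor of $N+1$, and finding it becomes hard. Deciding whether one state can be removed takes polynomial time for $N\le2$. For $N=3$, with the number $n_p$ of scheduling variables part of the input, it is complete for the existential theory of the reals ($\exists\mathbb R$), and hence NP-hard. For fixed $n_p$ and $N$, and arbitrarily many inputs and outputs, deciding whether a prescribed order suffices takes polynomial time if $n_p(N-1)\le1$, and is $\exists\mathbb R$-complete otherwise. If $N$ may grow, this last problem is $\exists\mathbb R$-complete even with one input, one output and one scheduling variable.

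## I. INTRODUCTION

This paper concerns discrete-time linear parameter-varying state-space representations (*LPV-SS representations*)

$$
\Sigma:\quad x(t+1)=A(p(t))x(t)+B(p(t))u(t),\qquad y(t)=C(p(t))x(t). \tag{1}
$$

Here $x(t)\in\mathbb R^{n_x}$, $x(0)=0$, and the scheduling signal takes values in a set $\mathbb P\subseteq\mathbb R^{n_p}$ with non-empty interior. The dependence on $p$ is affine: $A(p)=A_0+\sum_{i=1}^{n_p}A_ip_i$, and likewise for $B$ and $C$.

Baştuğ, Petreczky, Tóth, Wisniewski, Leth and Efimov [1, Problem 1] ask for an *$N$-partial realization* of order less than $n_x$, that is, a smaller model with the same outputs up to time $N+1$. Let $\delta_N$ be the least order of an $N$-partial realization. We study the least order $\beta_N$ at which these outputs can be reproduced with arbitrarily small error, and call it the *border order*.

**Contribution of the paper.** For rational system matrices, $\delta_N$ is computable in polynomial time from ranks of Hankel matrices. We show that $\beta_N$ behaves differently.

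- Deciding whether $\beta_N<n_x$ takes polynomial time for $N\le2$. It is $\exists\mathbb R$-complete for $N=3$ when $n_p$ is part of the input (Theorem 2).
- For fixed $n_p$ and $N$, and arbitrarily many inputs and outputs, $\beta_N$ has an explicit formula if $n_p(N-1)\le1$. For every other pair, deciding whether $\beta_N\le r$ is $\exists\mathbb R$-complete (Theorems 1 and 3).
- Deciding whether $\beta_N\le r$ is $\exists\mathbb R$-complete for single-input single-output (SISO) models with $n_p=1$ and $N=O(\log n_x)$ (Corollary 1).

**Motivation.** Moment matching is one of the standard reduction methods for LPV models [2], and its output is used as an approximation. An error that can be made as small as desired therefore looks like a harmless relaxation. It also looks like a cure for breakdown: the two-sided projection of [1, Theorem 3] needs a certain matrix to be invertible, and a singular matrix can be perturbed. For linear time-invariant (LTI) systems this intuition is correct, and $\beta_N$ is the largest rank of a partial Hankel matrix. For LPV systems it fails.

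The formula for $\delta_N$ is classical in the LTI case [3], [4]. Partial realization over several letters is treated in [5], [6]. We prove the formula for comparison and claim no novelty for it. The topology of scalar LTI partial realization is studied in [7], and the scalar LTI formula for $\beta_N$ amounts to Sylvester's theorem on binary forms [8].

If the matrices may change from one time step to the next, passing to limits saves nothing. This follows from Nisan's rank characterization [9]; see [10], which also gives a related model where limits help. Approximate minimization of weighted automata with a positive error is studied in [11]. With a prescribed positive entrywise tolerance, even rank-one approximation of a matrix is NP-hard [12], but that difficulty disappears as the tolerance tends to zero.

The closest hardness result we know is [13], which uses minimum-rank problems to prove NP-hardness of orbit closure containment for tensors. Our reductions also start from a minimum-rank problem. The kernel–cokernel recursion of Lemma 3 adapts the classical idea of complete collineations [14]. We are not aware of earlier work on the complexity of $\beta_N$.

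The main limitation of the border order is that it says nothing about times beyond the horizon. If $\beta_N<\delta_N$, the matrices of the approximating models are necessarily unbounded.

**Outline:** Section II fixes notation. Section III states the problems and treats exact matching. Sections IV and V deal with the tractable and the hard cases. Section VI gives examples.

## II. DISCRETE-TIME LPV-SS REPRESENTATIONS

Put $D=n_p+1$ and call $0,\dots,n_p$ *letters*. For a word $w=j_l\cdots j_1$, let $|w|=l$ and $A_w=A_{j_l}\cdots A_{j_1}$, with $A_\emptyset=I$. Let $B=[B_0\ \cdots\ B_{n_p}]$, and let $C$ be the vertical stack of $C_0,\dots,C_{n_p}$. The blocks of

$$\eta(w)=CA_wB$$

are the *sub-Markov parameters* of $\Sigma$. We call $(\eta(w))_{|w|\le N}$ its *$N$-data*.

It is convenient to allow *triples* $(A,B,C)$ in which $B$ and $C$ have any numbers of columns and rows. Adding zero columns, zero rows, or letters with $A_j=0$ changes neither of the orders defined below. Every triple can thus be read as a representation (1) with $B_0=B$ and $C_0=C$. After increasing $n_p$, it can also be read as a SISO representation whose $B_i$ are the columns of $B$ and whose $C_i$ are the rows of $C$.

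The partial reachability and unobservability spaces of [1] are

$$\mathscr R_i=\sum_{|w|\le i}\operatorname{im}A_wB,\qquad \mathscr O_i=\bigcap_{|w|\le i}\ker CA_w,$$

with $\mathscr R_{-1}=0$ and $\mathscr O_{-1}=\mathbb R^{n_x}$. For $0\le i\le N$, set

$$h_i=\dim\frac{\mathscr R_i+\mathscr O_{N-i}}{\mathscr O_{N-i}},\qquad z_i=\dim\frac{\mathscr R_{i-1}+\mathscr O_{N-i}}{\mathscr O_{N-i}},\qquad h=\max_i h_i.$$

Thus $h_i$ is the rank of the Hankel matrix $[\eta(vw)]_{|v|\le N-i,\,|w|\le i}$, and $z_i$ is the rank of its part with $|w|\le i-1$. These numbers depend only on the $N$-data. They are computable in polynomial time, since bases consisting of columns of $A_wB$ and rows of $CA_w$ can be grown one letter at a time.

## III. MOMENT MATCHING IN THE LIMIT: PRELIMINARIES

**Definition 1.** The number $\delta_N(\Sigma)$ is the least order of a real triple with the $N$-data of $\Sigma$. The *border order* $\beta_N(\Sigma)$ is the least $r$ such that the $N$-data of $\Sigma$ are a limit of $N$-data of real triples of order $r$.

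Zero states can always be added, so every larger order works as well. Lower semicontinuity of rank gives $h\le\beta_N\le\delta_N$.

**Remark 1.** The outputs up to time $N+1$ depend linearly on the $N$-data and determine them [1, Lemma 1]. For bounded $\mathbb P$, convergence of the $N$-data is therefore equivalent to convergence of these outputs, uniformly over all scheduling sequences and all inputs bounded by one.

In both problems below, $\Sigma$ has rational entries and $N$ is written in unary.

**Problem 1.** Given $\Sigma$ and $N$, decide whether $\beta_N(\Sigma)<n_x$.

**Problem 2.** Given $\Sigma$, $N$ and $r$, decide whether $\beta_N(\Sigma)\le r$.

Their exact counterparts are easy.

**Proposition 1.** We have $\delta_N=\sum_{i=0}^N(h_i-z_i)$. In particular, $\delta_N\le(N+1)\beta_N$.

*Proof.* Since $h_i-z_i\le\dim\mathscr R_i-\dim\mathscr R_{i-1}$, the sum is at most the order of any triple with these $N$-data. It equals the order if $\mathscr O_{N-i}\subseteq\mathscr R_{i-1}$ for all $0\le i\le N+1$.

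Otherwise, choose $v\in\mathscr O_{N-i}\setminus\mathscr R_{i-1}$ and a row $\omega$ with $\omega\mathscr R_{i-1}=0$ and $\omega v=1$. Put $\Pi=I-v\omega$. For $l\le N$, number the projections in

$$C\Pi A_{j_l}\Pi\cdots A_{j_1}\Pi B$$

from $0$ to $l$, starting on the right. Those numbered below $i$ can be deleted from the right, because $\Pi$ fixes $\mathscr R_{i-1}$. The others can be deleted from the left, because $CA_wv=0$ for $|w|\le N-i$. Compression to $\operatorname{im}\Pi$ thus removes one state and preserves the $N$-data. Repeat until all the inclusions hold. ∎

**Remark 2.** The inequality $h<n_x$ says that, for some $i$, there are non-zero $v\in\mathscr O_{N-i}$ and $\omega$ annihilating $\mathscr R_{i-1}$. Exact reduction also needs $\omega v\ne0$. Problem 1 asks whether the breakdown $\omega v=0$ can be overcome in the limit.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

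**Lemma 1.** Problems 1 and 2 belong to $\exists\mathbb R$.

*Proof.* Assume $r\le n_x$. Let $(\hat A,\hat B,\hat C)$ realize the difference of $\Sigma$ and an unknown triple of order $r$. The squared Euclidean distance between their $N$-data is

$$\sum_{l=0}^N\operatorname{tr}(\hat CG_l\hat C^{\mathrm T}),\qquad G_0=\hat B\hat B^{\mathrm T},\quad G_{l+1}=\sum_j\hat A_jG_l\hat A_j^{\mathrm T}.$$

Its set of values therefore has an existential description of polynomial size and bounded degree.

By quantifier elimination [15, Theorem 14.16], this set is described by univariate integer polynomials whose coefficients have singly exponential bit length. Its infimum is a root of one of them. By Cauchy's root bound, the infimum is either zero or larger than $2^{-2^L}$, where $L$ is polynomial in the input size. This threshold can be defined by $L$ squarings, and it remains to ask whether some value lies below it. ∎

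**Lemma 2.** It is $\exists\mathbb R$-hard to decide whether a non-zero space $\mathcal L$ of real symmetric $d\times d$ matrices, given by a rational basis, contains a matrix of rank one.

*Proof.* It is $\exists\mathbb R$-hard to decide whether integer polynomials of degree at most two have a common zero in the unit ball [16]. Homogenize them to degree two with a variable $x_0$, and add the form $\|x\|^2+y^2-x_0^2$. The question becomes whether quadratic forms $\xi^{\mathrm T}G_i\xi$ have a common zero $\xi\neq0$. Take

$$\mathcal L=\{M=M^{\mathrm T}:\operatorname{tr}(G_iM)=0\text{ for all }i\}.$$

Symmetric rank-one matrices are exactly the matrices $\pm\xi\xi^{\mathrm T}$ with $\xi\ne0$. If $\mathcal L=0$, substitute a fixed negative instance. ∎

## IV. MOMENT MATCHING IN THE LIMIT: THE TRACTABLE CASES

We first introduce two tools, which are also used in Section V.

**Definition 2.** A *diagram* (quiver representation) $\mathcal X$ assigns a finite-dimensional real space to each vertex of a finite directed graph, and a linear map to each edge. A *morphism* $\phi:\mathcal X\to\mathcal Y$ consists of linear maps, one for each vertex, that commute with the edge maps. We write $\mathcal X\approx\mathcal Y$ if arbitrarily small perturbations of the edge maps of both diagrams make them isomorphic.

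The relation $\approx$ is symmetric, closed, and invariant under isomorphisms. Kernels and cokernels of morphisms are diagrams, formed vertex by vertex.

We use two kinds of diagram. A *tuple* has one vertex with several loops. A *chain* is a sequence of spaces with one map for each letter from each space to the next.

**Lemma 3.** A morphism $\phi:\mathcal X\to\mathcal Y$ is a limit of isomorphisms between diagrams tending to $\mathcal X$ and $\mathcal Y$ if and only if $\ker\phi\approx\operatorname{coker}\phi$. Consequently, for $\mathcal X\ne0$, we have $\mathcal X\approx\mathcal Y$ if and only if some non-zero morphism $\phi:\mathcal X\to\mathcal Y$ satisfies $\ker\phi\approx\operatorname{coker}\phi$.

*Proof.* Choose bases in which $\phi=\operatorname{diag}(I,0)$ at each vertex. On each edge, the maps of $\mathcal X$ and $\mathcal Y$ take the forms

$$\begin{bmatrix}M&0\\E&K\end{bmatrix},\qquad\begin{bmatrix}M&F\\0&Q\end{bmatrix},$$

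where $K$ and $Q$ are the maps of $\ker\phi$ and $\operatorname{coker}\phi$.

Suppose that isomorphisms $\phi^\nu:\mathcal X^\nu\to\mathcal Y^\nu$ tend to $\phi$. Block elimination gives $\phi^\nu=L^\nu\operatorname{diag}(I,\psi^\nu)U^\nu$, where $L^\nu,U^\nu\to I$ and $\psi^\nu$ is invertible. Absorb $L^\nu$ and $U^\nu$ into the bases. Then $\psi^\nu$ intertwines the lower right blocks of the edge maps, which tend to $K$ and $Q$.

Conversely, suppose that $\psi^\nu K^\nu=Q^\nu\psi^\nu$, with $\psi^\nu$ invertible, $K^\nu\to K$ and $Q^\nu\to Q$. Rescale so that $\psi^\nu\to0$. Then $\operatorname{diag}(I,\psi^\nu)$ intertwines

$$\begin{bmatrix}M&F\psi^\nu\\E&K^\nu\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}M&F\\\psi^\nu E&Q^\nu\end{bmatrix}.$$

For the last statement, scale isomorphisms witnessing $\mathcal X\approx\mathcal Y$ to norm one and take a convergent subsequence. ∎

**Definition 3.** For $N\ge1$, a *ladder* consists of spaces $V_0,\dots,V_N$, a map $B$ into $V_0$, a map $C$ on $V_N$, and maps $X_{i,j},Z_i:V_{i-1}\to V_i$ such that

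$$Z_{i+1}X_{i,j}=X_{i+1,j}Z_i\qquad(1\le i<N,\ 0\le j\le n_p). \tag{2}$$

Its $N$-data are the matrices $CZ_N\cdots Z_{l+1}X_{l,j_l}\cdots X_{1,j_1}B$. It is *invertible* if all $Z_i$ are invertible.

By (2), $Z=(Z_1,\dots,Z_N)$ is a morphism from the chain $V_0\to\cdots\to V_{N-1}$ to the chain $V_1\to\cdots\to V_N$.

The *canonical ladder* of $\Sigma$ has $V_i=\mathscr R_i/(\mathscr R_i\cap\mathscr O_{N-i})$, with $X_{i,j}$ induced by $A_j$ and $Z_i$ induced by the identity. It has the $N$-data of $\Sigma$, and $\dim V_i=h_i$, $\operatorname{rank}Z_i=z_i$. *Padding* it to width $r\ge h$ means enlarging every $V_i$ to dimension $r$ and extending all matrices by zeros.

**Lemma 4.**

(a) If a ladder of width $r$ with the $N$-data of $\Sigma$ is a limit of invertible ladders, then $\beta_N\le r$.

(b) For $N=2$, a ladder of constant width with $\ker Z\approx\operatorname{coker}Z$ is such a limit.

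(c) If $h_0=\dots=h_N=\beta_N$, then $\ker Z\approx\operatorname{coker}Z$ in the canonical ladder.

*Proof.* (a) In an invertible ladder, put $\bar A_j=Z_1^{-1}X_{1,j}$. By (2),

$$X_{i,j}Z_{i-1}\cdots Z_1=Z_i\cdots Z_1\bar A_j.$$

Hence $(\bar A,B,CZ_N\cdots Z_1)$ has the $N$-data of that ladder.

(b) Apply Lemma 3 to $Z$. For $N=2$ its source and target have no edge map in common, so their perturbations form a ladder.

(c) Let $r=\beta_N$. Form $U_i$ from $r$ columns of the $A_wB$, $|w|\le i$, and $W_i$ from $r$ rows of the $CA_w$, $|w|\le N-i$, so that $W_iU_i$ is invertible. In the bases given by the $U_i$,

$$X_{i,j}=(W_iU_i)^{-1}W_iA_jU_{i-1},\qquad Z_i=(W_iU_i)^{-1}W_iU_{i-1}.$$

These expressions are continuous functions of the $N$-data.

Select the same rows and columns for approximating triples of order $r$. The resulting square matrices $\bar U_i,\bar W_i$ are eventually invertible, and the expressions become $\bar U_i^{-1}\bar A_j\bar U_{i-1}$ and $\bar U_i^{-1}\bar U_{i-1}$. They satisfy (2), and the second is invertible. Lemma 3 applies. ∎

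For $n_p=1$, a chain with two spaces is a matrix pencil $\lambda K_0+K_1$.

**Lemma 5.** Real pencils $K,Q$ of the same size satisfy $K\not\approx Q$ if and only if they are square and the polynomials $\det K,\det Q$ are linearly independent.

*Proof.* Isomorphic square pencils have proportional determinants, and linear dependence persists in the limit. For the converse, there are three cases.

*Non-square pencils.* The generic pencils of a given non-square size have the same Kronecker form, with no regular part [17]. They are dense and are all isomorphic over $\mathbb R$ [18].

*Non-zero proportional determinants.* After the same invertible recombination of the two coefficients in both pencils, we may assume $K=\lambda I-F$ and $Q=\lambda I-F'$, with equal characteristic polynomials. Put $F$ in block diagonal form with upper Hessenberg companion blocks, and replace the zeros on its subdiagonal by $\varepsilon\ne0$. This keeps the characteristic polynomial and makes the matrix cyclic. The same operation on $F'$ gives a similar matrix.

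*One determinant vanishes.* Say $\det K=0$. Let $L_a$ be the $a\times(a+1)$ pencil with rows $\lambda e_i^{\mathrm T}-e_{i+1}^{\mathrm T}$. Kronecker's theorem [18] gives $K\cong L_a\oplus L_b^{\mathrm T}\oplus G$, with $a,b\ge0$ and $G$ square, possibly empty.

Since $\approx$ is closed, we may assume that $G=\lambda I-F$ with $F$ a companion matrix, and that $q=\det Q$ has full degree and simple roots. Divide by $g=\det G$ to get $q=ug+v$, where $\deg u=a+b+1$ and $\deg v<\deg g$.

Let $\ell_a=(1,\lambda,\dots,\lambda^a)^{\mathrm T}$. Choose a pencil $E$ with $\ell_b^{\mathrm T}E\ell_a=u$, and a constant row $c$ and column $f$ with $cG^{-1}f=-v/g$. Then

$$\det\begin{bmatrix}L_a&0&0\\ \varepsilon^2E&L_b^{\mathrm T}&\varepsilon e_1c\\ \varepsilon fe_1^{\mathrm T}&0&G\end{bmatrix}=\pm\varepsilon^2g\,\big(\ell_b^{\mathrm T}E\ell_a-cG^{-1}f\big)=\pm\varepsilon^2q.$$

To see this, take the Schur complement of $G$. Then use that $L_a\ell_a=0$ and that $L_a$ without its first column has determinant $\pm1$, and likewise for $L_b$.

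These pencils tend to $K$. They are isomorphic to $Q$ because $q$ has full degree and simple roots. ∎

**Theorem 1.**

(a) If $N\le1$ or $n_p=0$, then $\beta_N=h$.

(b) Let $N=2$ and $n_p=1$. If $h_0=h_1=h_2$, $z_1=z_2$, and the pencils $\ker Z$ and $\operatorname{coker}Z$ of the canonical ladder have linearly independent determinants, then $\beta_2=h+1$. Otherwise $\beta_2=h$.

(c) For $N=2$ and any $n_p$, $h<\delta_2$ implies $\beta_2<\delta_2$.

*Proof.* (a) For $N=0$, Proposition 1 gives $\delta_0=h$. For $N=1$, pad to width $h$, perturb $Z_1$, and use Lemma 4(a).

Now let $n_p=0$ and $N\ge2$, and omit the letter from the notation. Pad to width $h$ and choose $s$ with $h_s=h$, so that $V_s$ receives no padding. We can perturb the one or two steps adjacent to $V_s$ so that their maps $Z_i$ become invertible and (2) still holds between them. For two steps this follows from Lemma 4(b), since generic matrices of equal size are equivalent. Mark the perturbed maps by bars, and put

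$$\bar A=\bar X_s\bar Z_s^{-1}=\bar Z_{s+1}^{-1}\bar X_{s+1},$$

using the one available expression if $s\in\{0,N\}$.

Let $w_b$ be the class of $A^bB$ in $V_s$, for $0\le b\le s$. We claim that there are $\bar w_b\to w_b$ with $\bar w_{b+1}=\bar A\bar w_b$. For $s=0$ there is nothing to prove. For $s\ge1$, the classes $v_0,\dots,v_{s-1}$ of $B,\dots,A^{s-1}B$ in $V_{s-1}$ solve

$$Z_sv_{a+1}-X_sv_a=0\qquad(0\le a\le s-2). \tag{3}$$

The coefficient matrix of (3) has full row rank. Indeed, a left null vector $(u_0,\dots,u_{s-2})$, extended by $u_{-1}=u_{s-1}=0$, satisfies $u_{a-1}Z_s=u_aX_s$. Hence

$$u_{a-1}w_b=u_aw_{b+1}\qquad(0\le a,b\le s-1).$$

Starting from $u_aw_b$, decrease both indices if $b>a$, and increase them otherwise. One reaches $u_{-1}$ or $u_{s-1}$, so $u_aw_b=0$. The columns of the $w_b$ span $V_s$, so all $u_a$ vanish.

The perturbed system (3) therefore has solutions $\bar v_a\to v_a$. Taking $\bar w_b=\bar Z_s\bar v_b$ for $b<s$ and $\bar w_s=\bar X_s\bar v_{s-1}$ proves the claim.

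The maps $y_b$ induced on $V_s$ by $CA^b$, $0\le b\le N-s$, have no common kernel. The transposed argument gives $\bar y_b\to y_b$ with $\bar y_{b+1}=\bar y_b\bar A$. Thus

$$\bar y_0\bar A^{a+b}\bar w_0=\bar y_a\bar w_b\longrightarrow CA^{a+b}B\qquad(a\le N-s,\ b\le s),$$

and $\beta_N\le h$.

(b) After padding to width $r$, both pencils have size $(r-z_2)\times(r-z_1)$. Any actual padding creates a zero row or column in one of them. Lemmas 4(a,b) and 5 give $\beta_2\le h+1$ always, and $\beta_2=h$ outside the stated case. In that case, Lemmas 4(c) and 5 exclude $\beta_2=h$.

(c) Put $\kappa=h_0-z_1$ and $\kappa'=h_2-z_2$, so that $\delta_2=h_1+\kappa+\kappa'$. The matrices of $K=\ker Z$ have size $(h_1-z_2)\times\kappa$. Those of $Q=\operatorname{coker}Z$ have size $\kappa'\times(h_1-z_1)$. Multiplying all maps of a chain by $\varepsilon\ne0$ gives an isomorphic chain.

If $\kappa\kappa'=0$, pad to width $h$. One of the two chains has only zero maps, so it is a limit of copies of the other. Hence $\beta_2=h$.

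Otherwise, pad to $r=h_1+\max(\kappa,\kappa')$, which satisfies $h\le r<\delta_2$. There is now room to write the two chains as $K\oplus0\oplus0$ and $0\oplus Q\oplus0$, with matching block sizes. Since $K\oplus\varepsilon Q\oplus0\cong\varepsilon K\oplus Q\oplus0$, Lemma 4 gives $\beta_2\le r$. ∎

## V. MOMENT MATCHING IN THE LIMIT: THE HARD CASES

**Theorem 2.** For $N\le2$, we have $\beta_N<n_x$ if and only if $h<n_x$. For $N=3$, with $n_p$ part of the input, Problem 1 is $\exists\mathbb R$-complete, even for SISO representations.

*Proof.* The first statement follows from Theorem 1(a,c) and $h\le\beta_N\le\delta_N\le n_x$. For the second, Lemma 1 and Section II show that it suffices to prove hardness for triples.

Let $\mathcal L$ be as in Lemma 2. Compute matrices $P_1,\dots,P_k$ such that an arbitrary $d\times d$ matrix $M$ lies in $\mathcal L$ exactly when all $\operatorname{tr}(P_iM)$ vanish.

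Take the state space $\operatorname{span}(e,f_1,f_2,g_0,g_1)\oplus\mathbb R^d$, of dimension $d+5$, and let $\xi_1,\dots,\xi_d$ be the standard basis of $\mathbb R^d$. Use letters $a,b_1,\dots,b_d,c_1,\dots,c_k$, acting by

$$A_a:\ e\mapsto f_1\mapsto f_2,\ \ g_0\mapsto g_1;\qquad A_{b_l}:\ g_1\mapsto\xi_l;\qquad A_{c_i}|_{\mathbb R^d}=P_i.$$

All unspecified images are zero. Let $B=[e\ f_1\ f_2\ g_0]$, and let $C$ read all coordinates except those of $e$ and $f_1$. We show that $\beta_3\le d+4$ if and only if $\mathcal L$ contains a matrix of rank one.

*Sufficiency.* Let $xx^{\mathrm T}\in\mathcal L$ with $\|x\|=1$. Delete the state $e$, replace the first column of $B$ by $\varepsilon x$, and let $A_a$ send $\xi\in\mathbb R^d$ to $\varepsilon^{-1}(x^{\mathrm T}\xi)f_1$.

Starting from any of the last three columns of $B$, the new transition affects no output within three steps. Starting from the first column, the outputs in $\mathbb R^d$ are $O(\varepsilon)$, and the outputs $g_0,g_1$ vanish. The output $f_2$ equals $1$ for the word $aa$. It equals $x^{\mathrm T}P_ix=0$ for $aac_i$, and vanishes for all other words of length at most three. So the $3$-data converge to those of $\Sigma$.

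*Necessity.* Let $(\bar A,\bar B,\bar C)$ run through an approximating sequence of order $d+4$. All limits below are along this sequence. Write $\bar B=[u\ \bar f_1\ \bar f_2\ \bar g_0]$, and let $\gamma$ be the row of $\bar C$ corresponding to $f_2$. Put

$$W=\begin{bmatrix}\gamma\bar A_a\\ \bar C\end{bmatrix},\qquad U=\big[\bar f_1\ \ \bar f_2\ \ \bar g_0\ \ \bar A_a\bar g_0\ \ \bar A_{b_1}\bar A_a\bar g_0\ \cdots\ \bar A_{b_d}\bar A_a\bar g_0\big].$$

The entries of $WU$ belong to the $3$-data, and $WU\to I$. We may therefore change coordinates so that $W=I$ and $U\to I$. This identifies the reduced state space with $F=\operatorname{span}(f_1,f_2,g_0,g_1)\oplus\mathbb R^d$.

The entries of $\bar C\bar A_jU$ also belong to the $3$-data. Hence all rows of $\bar A_j$ except the first converge, and

$$\bar A_j=\hat A_j+f_1\rho_j,\qquad \hat A_j\to A_j|_F,\qquad \rho_j=\gamma\bar A_a\bar A_j. \tag{4}$$

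Also $u=Wu\to0$. Subtract from $u$ the combination of $\bar f_1,\bar f_2,\bar g_0$ that cancels its first three coordinates. The coefficients tend to zero, so the limit of the $3$-data is unchanged. Now $u\in\mathbb Rg_1\oplus\mathbb R^d$.

Write $\rho=\rho_a$. The $3$-data give

$$\rho u\to1,\qquad \rho_ju\to0\quad(j\ne a),\qquad \rho\bar A_ju\to0\quad\text{for all }j. \tag{5}$$

They also show that $\rho$ tends to zero on the first four columns of $U$. By (5), $\|\rho\|\to\infty$, and $\mu=\|\rho\|\|u\|$ is bounded away from zero.

Pass to a subsequence on which

$$\rho/\|\rho\|\to\alpha,\qquad u/\|u\|\to sg_1+x,\quad x\in\mathbb R^d.$$

The row $\alpha$ vanishes on $f_1,f_2,g_0,g_1$, so it is a non-zero row on $\mathbb R^d$. By (4) and (5),

$$\frac{\rho\hat A_ju}{\mu}+\frac{\rho f_1}{\mu}\,\rho_ju\to0 .$$

The first term tends to $\alpha A_j(sg_1+x)$. Taking $j=a$ shows that $\rho f_1/\mu$ is bounded. For $j\ne a$, it follows that $\alpha A_j(sg_1+x)=0$.

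The letters $b_l$ give $s\,\alpha\xi_l=0$ for every $l$, so $s=0$ and $x\neq0$. The letters $c_i$ give $\operatorname{tr}(P_ix\alpha)=0$. Thus $x\alpha$ is a rank-one element of $\mathcal L$. ∎

To treat fixed $n_p$, we first prove a result on simultaneous similarity.

**Lemma 6.** Deciding whether $\mathcal X\approx\mathcal Y$ is $\exists\mathbb R$-hard for pairs of rational square matrices of equal size.

*Proof.* We begin with longer tuples. Let $y\mapsto L(y)$ be a rational linear isomorphism from $\mathbb R^a$ onto $\mathcal L$.

Define $\mathcal Y=(\Pi,0,Y_1,\dots,Y_d)$ on $\mathbb R^a\oplus\mathbb R^d$ by

$$\Pi(y,x)=(y,0),\qquad Y_l(y,x)=(0,L(y)\xi_l).$$

Define $\mathcal X=(\Delta,J,0,\dots,0)$ on $\mathbb R^{a+d}$, where $Je_i=e_{i+1}$, $Je_{a+d}=0$, and

$$\Delta=\operatorname{diag}(0,1,\underbrace{0,\dots,0}_{d-1},\underbrace{1,\dots,1}_{a-1}).$$

Suppose that $\mathcal X\approx\mathcal Y$, and take $\phi\ne0$ from Lemma 3. Since $\phi J=0$ and $\phi\Delta=\Pi\phi$, it kills $e_2,\dots,e_{a+d}$ and sends $e_1$ to a vector $(0,x)\ne0$.

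A second application of Lemma 3 gives a non-zero morphism from $\operatorname{span}(e_2,\dots,e_{a+d})$ to $\mathcal Y/\mathbb R(0,x)$. For the same reasons, it kills $e_3,\dots,e_{a+d}$ and sends $e_2$ to the class of some $(y,0)\ne0$. Every $Y_l$ annihilates this class. So all columns of $L(y)$ lie in $\mathbb Rx$, and $L(y)$ has rank one.

Conversely, let $L(y)$ have image $\mathbb Rx\neq0$. Form a basis $v_1=(0,x)$, $v_2=(y,0)$, followed by the rest of a basis of $\mathbb R^d$ and then the rest of a basis of $\mathbb R^a$. Then $\Pi v_i=\Delta_{ii}v_i$ and $Y_lv_i\in\operatorname{span}(v_1,\dots,v_{i-1})$. Sending $e_i$ to $v_i$, and later basis vectors to zero, defines a morphism

$$\operatorname{span}(e_i,\dots,e_{a+d})\to\mathcal Y/\operatorname{span}(v_1,\dots,v_{i-1}).$$

Its kernel and cokernel are the source and target for $i+1$. Downward induction with Lemma 3 gives $\mathcal X\approx\mathcal Y$.

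Finally, encode a tuple $(P_1,\dots,P_k)$ by a pair $(S,T)$. Here $S=\operatorname{diag}(I,2I,\dots,kI)$, while $T$ has diagonal blocks $P_i$, subdiagonal blocks $I$, and no other non-zero blocks. Commuting with $S$ makes a morphism of encoded pairs block diagonal. Commuting with $T$ then makes it equal to $\operatorname{diag}(\phi,\dots,\phi)$, for a morphism $\phi$ of tuples. Its kernel and cokernel are the encodings of $\ker\phi$ and $\operatorname{coker}\phi$.

By Lemma 3 and induction on the dimension, two tuples are related by $\approx$ if and only if their encodings are. ∎

**Remark 3.** In contrast, one can decide in polynomial time whether the closures of two simultaneous similarity orbits intersect [19]. For a single matrix, both relations amount to equality of characteristic polynomials.

**Theorem 3.** Fix $n_p,N\ge0$, and let the numbers of inputs and outputs be arbitrary. Problem 2 is solvable in polynomial time if $n_p(N-1)\le1$. Otherwise it is $\exists\mathbb R$-complete.

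*Proof.* The first statement follows from Theorem 1(a,b), and membership in $\exists\mathbb R$ is Lemma 1. We reduce from Lemma 6.

*Step 1: from pairs to chains.* Encode a pair $(S,T)$ on a space $U$ by a chain with $N$ spaces. Letters not listed act as zero.

- If $N=2$, then $D\ge3$. Use the spaces $U,U$ and the maps $I,S,T$.
- If $N\ge3$, then $D\ge2$. Use the spaces $U,U^2,\dots,U^2$. The first step consists of the two coordinate inclusions, the second of $I$ and $\operatorname{diag}(S,T)$, and each later step of $I$ alone.

In both cases, the morphisms of encoded chains are exactly the morphisms of pairs, repeated on every copy of $U$. As in Lemma 6, the encoding preserves $\approx$ in both directions. At each step of these chains, the maps have no common kernel and their images span the next space.

Denote the two encoded chains by $K=(K_0,\dots,K_{N-1})$ and $Q=(Q_1,\dots,Q_N)$, so that $\dim K_{i-1}=\dim Q_i$.

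*Step 2: the representation.* Append a copy $K_N$ of $K_{N-1}$ to $K$, and prepend a copy $Q_0$ of $Q_1$ to $Q$. On these two new steps, the letter $0$ acts as the identity and the other letters act as zero.

Let $\Sigma$ have state space $\bigoplus_{i=0}^NK_i\oplus\bigoplus_{i=0}^NQ_i$. The $A_j$ act by the chain maps and vanish on $K_N$ and $Q_N$. Let $B$ be the inclusion of $\bigoplus_iK_i\oplus Q_0$, and let $C$ be the projection onto $K_N\oplus\bigoplus_iQ_i$. Put

$$r=\dim Q_0+\sum_{i=0}^N\dim K_i.$$

All sizes are polynomial. We show that $\beta_N(\Sigma)\le r$ if and only if $K\approx Q$.

*Step 3: necessity.* The kernel and image properties from Step 1 give

$$\mathscr R_i=\bigoplus_lK_l\oplus\bigoplus_{l\le i}Q_l,\qquad \mathscr O_{N-i}=\bigoplus_{l<i}K_l.$$

Hence $V_i=\bigoplus_{l\ge i}K_l\oplus\bigoplus_{l\le i}Q_l$ has dimension $r$ for every $i$. The map $Z_i$ has kernel $K_{i-1}$ and cokernel $Q_i$, so $\ker Z=K$ and $\operatorname{coker}Z=Q$ as chains. If $\beta_N\le r$, Lemma 4(c) gives $K\approx Q$.

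*Step 4: sufficiency.* The $N$-data depend continuously on the maps of $K$ and $Q$, and the condition $\beta_N\le r$ is closed. It is therefore enough to treat isomorphic $K$ and $Q$. Identify them to obtain the single chain

$$Q_0\to Q_1\to\cdots\to Q_N\cong K_{N-1}\to K_N.$$

The direct sum of its spaces has dimension $r$. Let the $\bar A_j$ act on it by the chain maps.

The extended chain $K$ embeds in this chain by a map $\iota$. The extended chain $Q$ is its quotient by $K_N$, with quotient map $\pi$. Set

$$\bar B=\big[\varepsilon\iota\ \ \ \mathrm{incl}_{Q_0}\big],\qquad \bar C=\begin{bmatrix}\varepsilon^{-1}\mathrm{proj}_{K_N}\\ \pi\end{bmatrix}.$$

The diagonal blocks of $\bar C\bar A_w\bar B$ equal those of the block diagonal matrix $\eta(w)$. The lower left block is $O(\varepsilon)$. The upper right block vanishes for $|w|\le N$, since passing from $Q_0$ to $K_N$ takes $N+1$ steps. Letting $\varepsilon\to0$ gives $\beta_N\le r$. ∎

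Inputs and outputs can be traded for a slightly longer horizon.

**Corollary 1.** For every fixed $n_p\ge1$, Problem 2 is $\exists\mathbb R$-complete for SISO representations with constant $B(p)$ and $C(p)$ and with $N=O(\log n_x)$.

*Proof.* Suppose that a triple $\Sigma$ has $Dq$ inputs and $Dq$ outputs. Split $B$ and $C$ into blocks $B^{(j)}$ and $C^{(j)}$ with $q$ columns and $q$ rows, respectively. Define $\Sigma'$ by

$$A'_j=\begin{bmatrix}E_j&C^{(j)}\\B^{(j)}&A_j\end{bmatrix},\qquad B'=\begin{bmatrix}I_q\\0\end{bmatrix},\qquad C'=[I_q\ \ 0], \tag{6}$$

with $E_j=0$. We claim that

$$\beta_{N+2}(\Sigma')=q+\beta_N(\Sigma). \tag{7}$$

For any triple of the form (6), put $\theta(j)=E_j$ and $\theta(iwj)=C^{(i)}A_wB^{(j)}$. Splitting a product at its first return to the upper block gives

$$\eta'(w)=\sum_{w=uv,\ v\ne\emptyset}\eta'(u)\theta(v)\qquad(w\ne\emptyset).$$

Since $\eta'(\emptyset)=I$, the families $\eta'$ and $\theta$, up to length $N+2$, are polynomial functions of each other. Substituting approximations of $\Sigma$ in (6) therefore proves "$\le$" in (7).

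Conversely, approximations of $\Sigma'$ satisfy $\bar C\bar B\to I_q$. Replace $\bar C$ by $(\bar C\bar B)^{-1}\bar C$, and split the state space as $\operatorname{im}\bar B\oplus\ker\bar C$. The approximations now have the form (6), and their families $\theta$ converge to that of $\Sigma'$. Their inner triples have $q$ fewer states and approximate the $N$-data of $\Sigma$. This proves (7).

Take the instances of Theorem 3 with $N=3$. Pad the numbers of inputs and outputs to the next power $D^\ell$, and apply (7) $\ell$ times. The result has one input, one output, horizon $3+2\ell$, and fewer than $D^\ell$ additional states. ∎

**Remark 4.** Multiplying all $A_j$ by the same non-zero constant leaves $\beta_N$ unchanged. The hardness results for Problems 1 and 2 therefore persist if the original model must satisfy $\|A(p)\|\le1/2$ on $[-1,1]^{n_p}$.

## VI. EXAMPLES

**Example 1.** For the delay $y(t)=u(t-N-1)$, all $h_i$ equal $1$ and all $z_i$ equal $0$. Hence $\delta_N=N+1$. The scalar triple $(\varepsilon^{-1},\varepsilon^N,1)$ has Markov parameters $\varepsilon^{N-l}$, so $\beta_N=1$. The factor in Proposition 1 is attained.

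**Example 2.** Let $n_p=1$, $N=2$ and $y(t)=p(t-1)u(t-3)$. Again $h_i=1$ and $z_i=0$. The two determinants in Theorem 1(b) are $\lambda$ and $1$, so

$$h=1,\qquad\beta_2=2,\qquad\delta_2=3.$$

An approximation of order two is

$$\bar A(p)=\frac1\varepsilon\begin{bmatrix}0&p\\1&0\end{bmatrix},\qquad \bar B=\begin{bmatrix}\varepsilon\\0\end{bmatrix},\qquad \bar C=[\varepsilon\ \ 0].$$

Within the horizon, its output error is $\varepsilon^2u(t-1)$. At time $5$, a term of order $\varepsilon^{-2}$ appears.

**Example 3.** In the construction of Theorem 2, take $d=2$ and

$$P_1=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad P_2=\begin{bmatrix}1&0\\0&\sigma\end{bmatrix}.$$

The spaces $\mathscr R_i$ and $\mathscr O_i$ do not depend on $\sigma$. We have $(h_0,h_1,h_2,h_3)=(4,5,6,5)$ and $\delta_3=n_x=7$.

A state can be removed in the limit exactly when $x_1^2+\sigma x_2^2$ has a non-zero real zero. Thus $\beta_3=6$ for $\sigma\le0$, and $\beta_3=7$ for $\sigma>0$. The partial reachability and unobservability spaces determine $\delta_N$, but they do not determine $\beta_N$.

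## VII. CONCLUSIONS

Allowing an arbitrarily small error turns minimal-order moment matching for LPV-SS representations from a polynomial-time problem into an $\exists\mathbb R$-complete one. For fixed $n_p$ and $N$, and arbitrarily many inputs and outputs, the problem has an explicit solution when $n_p(N-1)\le1$ and is $\exists\mathbb R$-complete in all other cases. Two questions remain open here: the complexity of removing a single state when $n_p\ge1$ is fixed and $N\ge3$, and the best factor within which $\beta_N$ can be approximated in polynomial time.

## REFERENCES

[1] M. Baştuğ, M. Petreczky, R. Tóth, R. Wisniewski, J. Leth and D. Efimov. Moment matching based model reduction for LPV state-space models. *Proc. IEEE CDC*, 5334–5339, 2015. arXiv:1508.03446.

[2] E. J. Olucha, B. Terzin, A. Das and R. Tóth. On the reduction of linear parameter-varying state-space models. arXiv:2404.01871.

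[3] A. J. Tether. Construction of minimal linear state-variable models from finite input-output data. *IEEE Trans. Automat. Control*, 15, 1970.

[4] I. Gohberg, M. A. Kaashoek and L. Lerer. On minimality in the partial realization problem. *Systems Control Lett.*, 9, 1987.

[5] C. Hespel and G. Jacob. Approximation of nonlinear dynamic systems by rational series. *Theoret. Comput. Sci.*, 79, 1991.

[6] M. Petreczky and J. H. van Schuppen. Partial-realization theory and algorithms for linear switched systems: A formal power series approach. arXiv:1010.5160.

[7] W. Manthey, U. Helmke and D. Hinrichsen. Topological aspects of the partial realization problem. *Math. Control Signals Systems*, 5, 1992.

[8] G. Comas and M. Seiguer. On the rank of a binary form. *Found. Comput. Math.*, 11, 2011.

[9] N. Nisan. Lower bounds for non-commutative computation. *Proc. STOC*, 1991.

[10] M. Bläser, C. Ikenmeyer, M. Mahajan, A. Pandey and N. Saurabh. Algebraic branching programs, border complexity, and tangent spaces. *Proc. CCC*, 2020.

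[11] B. Balle, P. Panangaden and D. Precup. Singular value automata and approximate minimization. arXiv:1711.05994.

[12] N. Gillis and Y. Shitov. Low-rank matrix approximation in the infinity norm. *Linear Algebra Appl.*, 581, 2019.

[13] M. Bläser, C. Ikenmeyer, V. Lysikov, A. Pandey and F.-O. Schreyer. On the orbit closure containment problem and slice rank of tensors. *Proc. SODA*, 2021.

[14] M. Thaddeus. Complete collineations revisited. *Math. Ann.*, 315, 1999.

[15] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[16] M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*. Springer, 2013.

[17] J. W. Demmel and A. Edelman. The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms. *Linear Algebra Appl.*, 230, 1995.

[18] F. R. Gantmacher. *The Theory of Matrices*, vol. 2, Chapter XII. Chelsea, 1959.

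[19] M. A. Forbes and A. Shpilka. Explicit Noether normalization for simultaneous conjugation via polynomial identity testing. *Proc. RANDOM*, 2013.
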